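# Dimension-independent quantum verification and design of stabilizing feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Testing whether an arbitrary block-encoded matrix $A\in\mathbb C^{n\times n}$ is Hurwitz with margin $\nu$ takes $\Omega(\sqrt n/\nu)$ quantum queries. In feedback control, $A$ comes with an input matrix $B\in\mathbb C^{n\times m}$ through which the system can be stabilized. We show that this structure can remove the dependence on $n$. Suppose that normalized block-encodings of $A$ and $B$ are given, with a lower bound $\mu$ on the distance from $(A,B)$ to an unstabilizable pair. We prove that distinguishing stability radius at least $\nu$ from instability has query complexity
$$T=\frac1\nu\sqrt{\min\Big\{n,\ \frac{m(\mu+\nu)}{\mu^2}\Big\}},$$
up to a factor $O(\log^{3/2}T)$. The algorithm is gate-efficient and needs no guiding state or eigenvector conditioning. For one input and $\mu=\nu$, it uses $\widetilde O(\nu^{-3/2})$ queries in every dimension. The case $B=I$ answers a question of Fitzsimmons, Serry, Kumari and Liu up to logarithmic factors.

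A second algorithm applies to real plants for which unknown state-feedback and observer gains of norm at most one achieve stability radius $\mu$. It outputs a classical stabilizing controller, using a number of queries polynomial in $1/\mu$ and the numbers of inputs and outputs. For sparse single-input, single-output systems, both tasks are BQP-hard, and both have an exponential quantum query advantage at margins of order $1/\log n$.

## 1 Introduction

Will a proposed feedback law stabilize a given plant? Under $u=Kx$, the plant $\dot x=\bar Ax+Bu$ becomes $\dot x=Ax$ with $A=\bar A+BK$. One must then check that $A$ is Hurwitz, that is, that all its eigenvalues have negative real part.

Fitzsimmons, Serry, Kumari and Liu [1] studied this check for an arbitrary block-encoded matrix. Given a lower bound $\nu$ on $\omega_A=\min_{t\in\mathbb R}\sigma_{\min}(A-\mathrm itI)$, they proved that $\Omega(\sqrt n/\nu)$ queries are necessary and $\widetilde O(\sqrt n/\nu^2)$ suffice. Their lower bound hides one unstable mode among $n-1$ stable ones, and it rules out a cost polylogarithmic in $n$.

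A control system has more structure. It has $m$ inputs, often with $m\ll n$, and it is normally assumed to be stabilizable. By the Hautus test [2], this means that
$$\tau(A,B)=\min_{\operatorname{Re}z\ge0}\sigma_{\min}\,[\,zI-A,\ B\,]$$
is positive. This number is the distance to an unstabilizable pair, the half-plane analogue of the distance in [3]. We measure stability by
$$r(A)=\min_{\operatorname{Re}z\ge0}\sigma_{\min}(zI-A),$$
which is the complex stability radius [4] when $A$ is Hurwitz and is zero otherwise. Our question is the following.

> *What does it cost to verify the stability of a stabilizable system, and can a stabilizing controller be found without paying for the state dimension?*

### 1.1 Main results, algorithmic strategy, and scope

Under the promise $\tau(A,B)\ge\mu$, we show that verification has query complexity
$$T=\frac1\nu\sqrt{\min\Big\{n,\ \frac{m(\mu+\nu)}{\mu^2}\Big\}}\tag{1}$$
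up to a factor $O(\log^{3/2}T)$. The dimension is thus capped by a quantity that depends only on the number of inputs and the two margins. Table 1 lists the regimes, together with our result on controller design.

| Task and promise | Upper bound | Lower bound |
|---|---|---|
| Verification, $\tau(A,B)\ge\mu$ | $O(T\log^{3/2}T)$ (Theorem 2) | $\Omega(T)$ (Theorem 1) |
| Case $\nu\le\mu$, $n\ge m/\mu$ | $\widetilde O(\sqrt{m/\mu}\,/\nu)$ | $\Omega(\sqrt{m/\mu}\,/\nu)$ |
| Case $\mu\le\nu$, $n\ge m\nu/\mu^2$ | $\widetilde O(\sqrt{m/\nu}\,/\mu)$ | $\Omega(\sqrt{m/\nu}\,/\mu)$ |
| Case $B=I$ (no promise on $A$) | $\widetilde O(\sqrt n/\nu)$ | $\Omega(\sqrt n/\nu)$ [1] |
| Design with $p$ outputs, under the promise of Problem 2 | $\operatorname{poly}(m,p,1/\mu)$ (Theorem 3) | BQP-hard (Theorem 4) |

*Table 1. Quantum query bounds for normalized block-encodings and success probability $2/3$. The last entry concerns sparse inputs specified by circuits.*

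To verify stability, we attach a linear system to each point $z$ of the right half-plane. It is solvable when $A$ is stable and inconsistent at an unstable eigenvalue. We test all these systems at once in a discrete Sobolev norm. The cost is then governed by the Dirichlet energy of the solution as a function of $z$, and depends only logarithmically on the number of points. We bound this energy by integrating by parts against the log-determinant of an $m\times m$ matrix. This is the step at which $n$ disappears.

To design a controller, we estimate a coprime factorization of the plant on the quantum computer and solve a small linear program classically. The resulting controller runs without a quantum computer.

All margins refer to the normalized matrices, so in a particular family of plants they may shrink with $n$. The promises are assumed, not tested. We make no optimality claim for the design algorithm.

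Section 2 states the problems and Section 3 proves the lower bound. Sections 4 and 5 give the verification algorithm, and Section 6 treats design. Section 7 covers unknown margins and the comparison with classical algorithms.

### 1.2 Related work

#### 1.2.1 Stability testing and eigenvalue estimation

The closest work is [1], which makes no use of an input matrix. The non-normal eigensolvers of [5, 6] assume a state overlapping the relevant singular vector, and their costs depend on Jordan conditioning. Without such a state, pseudospectrum membership is QMA-complete [7]. For unitary matrices, the optimal cost with a guiding state is known [8, 9].

The Hautus condition does supply a weak guiding state. The range of $B$ overlaps every unstable left eigenvector by at least $\mu$. Combining this with singular value thresholding and Grover search over $z$ gives $\widetilde O(\sqrt m\,\nu^{-3})$ queries when $\mu=\nu$. Theorem 2 lowers the exponent to the optimal $3/2$.

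#### 1.2.2 Quantum algorithms for control

Quantum Riccati solvers return block-encodings of solution matrices, from which scalar feedback values can be estimated [10, 11]. Clayton et al. study policy optimization for linear-quadratic control [12]. BQP-completeness is known for Lyapunov and LQR values [13] and for selected values of single-control Riccati solutions [10]. Our outputs are a stability verdict and a complete classical controller.

#### 1.2.3 Techniques

The test in Section 4 is a span-program argument [14, 15], written with an augmented matrix as in [16]. The Laplacian of a regularized log-determinant is familiar from the theory of Brown measures [17]. Stabilization through a Bézout identity is classical [18], and our hardness reduction uses a clock construction like that of [19]. The main new ingredients are the Sobolev norm on the spectral parameter and the energy estimate of Lemma 3.

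## 2 Problem formulation and access model

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. For a square or wide matrix, $\sigma_{\min}(M)=\min_{\|y\|=1}\|y^\dagger M\|$. Implied constants are absolute unless stated otherwise. Throughout, $1\le m,p\le n$ and $\mu,\nu\in(0,1/2]$.

Each input matrix is given by a normalized block-encoding, a unitary with $a$ ancilla qubits whose top-left block equals that matrix. Rectangular matrices are padded with zeros. A query is one use of an encoding or its adjoint, possibly controlled. Algorithms must succeed with probability at least $2/3$.

**Problem 1 (Verification).** Given $\mu,\nu$ and encodings of $A\in\mathbb C^{n\times n}$ and $B\in\mathbb C^{n\times m}$ with $\tau(A,B)\ge\mu$, accept if $r(A)\ge\nu$ and reject if $r(A)\le\frac12\min\{\mu,\nu\}$.

In particular, every non-Hurwitz input must be rejected, even if it has eigenvalues on the imaginary axis.

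**Problem 2 (Design).** We are given $\mu$ and encodings of real matrices $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$, $C\in\mathbb R^{p\times n}$. It is promised that some $K,L$ with $\|K\|,\|L\|\le1$ satisfy $r(A+BK)\ge\mu$ and $r(A+LC)\ge\mu$. These gains are not given. Output rational matrices $A_c,B_c,C_c,D_c$ such that the closed loop
$$\dot x=Ax+Bu,\qquad y=Cx,\qquad \dot\zeta=A_c\zeta+B_cy,\qquad u=C_c\zeta+D_cy$$
is asymptotically stable.

**Proposition 1.**

1. If $A$ is Hurwitz, then $r(A)=\omega_A$.
2. We have $\tau(A,B)\ge r(A)$ and $\tau(A,I)\ge1$.
3. For all $K,K_0$, we have $\tau(\bar A+BK,B)\ge\tau(\bar A+BK_0,B)/(1+\|K-K_0\|)$.

*Proof.* Item 1 is the maximum principle for the resolvent, and item 2 is immediate. For item 3, use
$$[\,zI-\bar A-BK_0,\ B\,]=[\,zI-\bar A-BK,\ B\,]\begin{pmatrix}I&0\\K-K_0&I\end{pmatrix}.\qquad\square$$

Thus the promise of Problem 1 need not be checked separately for each controller. If the open-loop plant, or any one controller, achieves radius $r_0$, then every gain within distance one of it gives $\tau\ge r_0/2$. Observers are covered by taking adjoints.

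## 3 Lower complexity bounds

We use the following form of the hybrid argument of [20].

**Lemma 1 ([1, Lemma 1]).** Let $V_0\ne V_1$ be unitary. For $x\in\{0,1\}^D$ of Hamming weight at most one, put $U_x=\sum_jV_{x_j}\otimes|j\rangle\langle j|$. Deciding whether $x=0$ takes $\Omega(\sqrt D/\|V_1-V_0\|)$ queries to $U_x$, even with adjoint and controlled access.

**Theorem 1.** Problem 1 requires $\Omega(T)$ queries. This holds even if $B$ is known and $A$ is a complex diagonal matrix with $\omega_A=\nu$.

*Proof.* Choose a number of frequencies $F$ and a multiplicity $c$ by
$$(F,c)=\begin{cases}\big(\lfloor1/\nu\rfloor,\ \lfloor\nu^2/(100\mu^2)\rfloor\big),&\nu\ge10\mu,\\ \big(\max\{1,\lfloor1/(9\mu)\rfloor\},\ 1\big),&\nu<10\mu.\end{cases}$$
In both cases $Fc=\Omega((\mu+\nu)/\mu^2)$. Put $d=\min\{Fc,\lfloor n/m\rfloor\}$. Choose $t_1,\dots,t_d$ from $\{f/(2F):1\le f\le F\}$, using each value at most $c$ times.

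Consider the single-input block with eigenvalues $\lambda_j=\mathrm it_j+\nu(2x_j-1)$ and input vector $b=d^{-1/2}(1,\dots,1)^\top$, where at most one bit $x_j$ is one. We claim that its margin $\tau$ is at least $\mu$.

Fix $z$ with $\operatorname{Re}z\ge0$, a unit vector $y$ and an index $j_0$. Set
$$\epsilon^2=\sum_j|z-\lambda_j|^2|y_j|^2+|b^\dagger y|^2,\qquad\Sigma=\sum_{j\ne j_0}|z-\lambda_j|^{-2}.$$
Then $\sum_{j\ne j_0}|y_j|^2\le\Sigma\epsilon^2$. By Cauchy–Schwarz,
$$|y_{j_0}|\le\sqrt d\,|b^\dagger y|+\sum_{j\ne j_0}|y_j|\le\epsilon\sqrt{d+\Sigma}.$$
Hence $\epsilon^{-2}\le d+2\Sigma$.

The distinct frequencies are at least $1/(2F)$ apart. After omitting one nearest to $\operatorname{Im}z$, the sum of their inverse squared distances to $\operatorname{Im}z$ is at most $4\pi^2F^2\le40F^2$. We now choose $j_0$.

- If $\nu<10\mu$, let $j_0$ index the nearest frequency. Then $d+2\Sigma$ equals $1$ when $F=1$, and is at most $81F^2\le\mu^{-2}$ otherwise.
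- If $\nu\ge10\mu$, let $j_0$ be the unstable index, or any index if there is none. Every other $\lambda_j$ is at distance at least $\nu$ from $z$. Therefore $\Sigma\le c(\nu^{-2}+40F^2)$ and $d+2\Sigma\le83c/\nu^2\le\mu^{-2}$.

This proves the claim.

Let $A_x$ be the direct sum of $m$ such blocks and $-I_{n-md}$, where $x\in\{0,1\}^{md}$ has weight at most one. Let $B$ have one column $b$ for each block. Then $\tau(A_x,B)\ge\mu$ and $\omega_{A_x}=\nu$, and $A_x$ is Hurwitz exactly when $x=0$.

In Lemma 1, take $V_0,V_1$ to be the reflections $\left(\begin{smallmatrix}t&\sqrt{1-t^2}\\\sqrt{1-t^2}&-t\end{smallmatrix}\right)$ with $t=-2\nu$ and $t=2\nu$. Then $\|V_1-V_0\|=4\nu$, and $U_x$ encodes $2\nu\operatorname{diag}(2x_j-1)$. The matrix $A_x$ is the average of this matrix and the known contraction $2\mathrm i\operatorname{diag}(t_j)$, each padded with $-I$. So one controlled query to $U_x$ implements an encoding of $A_x$. Lemma 1 gives $\Omega(\sqrt{md}/\nu)=\Omega(T)$. $\square$

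## 4 Testing a family of linear systems

Let $\mathcal Q=\{z:0\le\operatorname{Re}z\le4,\ |\operatorname{Im}z|\le2\}$. Let $N\ge4$ be a power of two and put $h=8/N$. Fold the discrete torus $\mathbb Z_N^2$ onto the grid of spacing $h$ in $\mathcal Q$ by
$$z_j=h\operatorname{dist}(j_1,N\mathbb Z)+\mathrm i\big(h\operatorname{dist}(j_2,N\mathbb Z)-2\big).$$
For a vector-valued function $f$ on $\mathbb Z_N^2$, define
$$\nabla_if(j)=f(j+e_i)-f(j),\qquad\iota f=(f/N,\ \nabla_1f,\ \nabla_2f).$$
Thus $\|\iota f\|$ is a discrete $H^1$ norm.

Write $f(j)=\sum_k\hat f(k)e^{2\pi\mathrm ik\cdot j/N}$, with integer $k\in(-N/2,N/2]^2$. Parseval's identity gives $\|\iota f\|^2\ge\sum_k(1+16|k|^2)\|\hat f(k)\|^2$. By Cauchy–Schwarz,
$$\|f(j)\|\le\kappa_N\|\iota f\|,\qquad\kappa_N^2:=\sum_k\frac1{1+16|k|^2}=O(\log N).\tag2$$

**Proposition 2.** Let $M(z)=M^0+zM^1+\bar zM^2$, where each $M^i$ has a block-encoding with normalization $O(1)$. Let $b$ be a known vector whose normalized state can be prepared. Suppose that $\|b\|\le S$ and $0<\gamma\le S$. There is a quantum algorithm that accepts in case (a) and rejects in case (b).

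- **(a)** Some $f$ satisfies $M(z_j)f(j)=b$ for all $j$, and $\|\iota f\|\le S$.
- **(b)** Some $j$ and some $\ell$ with $\|\ell\|\le1$ satisfy $|\ell^\dagger b|\ge\gamma$ and $\|M(z_j)^\dagger\ell\|\le\gamma/(40S\kappa_N)$.

It makes $O(S\kappa_N/\gamma)$ calls to the encodings and the state preparation. The number of other gates per call is polynomial in $\log(NS/\gamma)$ and the number of qubits.

*Proof.* First consider scalar functions. Let $\mathcal P$ be the orthogonal projector onto the range of $\iota$. In the Fourier basis it is a direct sum of explicit rank-one $3\times3$ projectors.

The product rule
$$\nabla_i(zf)(j)=z_{j+e_i}\nabla_if(j)+N(z_{j+e_i}-z_j)\,\frac{f(j)}N$$
gives $\iota(zf)=\mathcal Z\iota f$. Here $\mathcal Z$ is a direct sum over $j$ of explicit $3\times3$ matrices. They have norm $O(1)$, because $N|z_{j+e_i}-z_j|=8$. Hence
$$\mathcal M=\mathcal P\otimes M^0+\mathcal Z\mathcal P\otimes M^1+\overline{\mathcal Z}\mathcal P\otimes M^2$$
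has an efficient block-encoding with normalization $O(1)$. It satisfies $\mathcal M\iota f=\iota(Mf)$ and vanishes on the orthogonal complement of the range of $\iota$.

Regard $b$ as a constant function, so that $\|\iota b\|=\|b\|$. Append one column to form
$$\widetilde{\mathcal M}=\big[\,\mathcal M,\ -\iota b/(10S)\,\big],$$
which has an encoding with normalization $\alpha=O(1)$. Let $e$ be the basis vector indexing the new column.

For odd $d$, the even polynomial
$$\phi_d(x)=\frac{\sin(d\arcsin x)}{d\,x}\tag3$$
has degree $d-1$. It satisfies $\phi_d(0)=1$, and $|\phi_d(x)|\le1$ and $|x\phi_d(x)|\le1/d$ on $[-1,1]$. Singular value transformation [21] block-encodes
$$\Phi=\phi_d\big((\widetilde{\mathcal M}^\dagger\widetilde{\mathcal M})^{1/2}/\alpha\big)$$
with $O(d)$ calls. Take the least odd $d\ge40\alpha S\kappa_N/\gamma$. Apply this encoding to $e$ and accept if its ancillas are zero. The acceptance probability is $\|\Phi e\|^2$.

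In case (a), the vector $(\iota f/(10S),1)$ lies in $\ker\widetilde{\mathcal M}$ and is therefore fixed by $\Phi$. It follows that $\|\Phi e\|^2\ge1/1.01$.

In case (b), (2) provides a vector $g_j$ with $\|g_j\|\le\kappa_N$ and $g_j^\dagger\iota f=f(j)$ for scalar $f$. Put $\xi=g_j\otimes\ell$. Then $\xi^\dagger\iota b=\ell^\dagger b$ and $\xi^\dagger\mathcal M\iota f=\ell^\dagger M(z_j)f(j)$. Using (2) again,
$$\|\mathcal M^\dagger\xi\|\le\kappa_N\|M(z_j)^\dagger\ell\|\le\frac\gamma{40S}.$$
Apply $\Phi$ to the identity $\widetilde{\mathcal M}^\dagger\xi=(\mathcal M^\dagger\xi,0)-\frac{b^\dagger\ell}{10S}e$. Since $\|\Phi\widetilde{\mathcal M}^\dagger\|\le\alpha/d$,
$$\frac\gamma{10S}\|\Phi e\|\le\frac{\alpha\kappa_N}d+\frac\gamma{40S}\le\frac\gamma{20S}.$$
Thus $\|\Phi e\|^2\le1/4$. Implementing each step with error a sufficiently small multiple of $1/d$ preserves both conclusions. $\square$

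## 5 Determining stability of a stabilizable system

**Theorem 2.** Problem 1 can be solved with $O(T\log^{3/2}T)$ queries and $\operatorname{poly}(a,\log(n/(\mu\nu)))$ other gates per query.

Throughout this section and Appendix A, put
$$\delta=\min\{\mu,\nu\},\qquad\rho=\max\{\mu,\nu\},\qquad\Lambda=\log_2(1/\delta),\qquad\theta=3/4.$$

### 5.1 The linear system at one point

Let $X=zI-A$. For $0\le s\le1$, define
$$H_s=XX^\dagger+sBB^\dagger+\nu^2I,\qquad D_s=H_0^{-1}-H_s^{-1},\qquad\Gamma_s=sH_s^{-1}BB^\dagger H_s^{-1}.$$
The parameter $s$ sets the weight of the input. We use all the dyadic weights in
$$\mathcal S=\{2^{-j}:0\le j\le\lceil2\log_2(1/\nu)\rceil\}.$$

**Lemma 2.** For every $z\in\mathbb C$, the matrix $D_s$ has rank at most $m$, and
$$\Gamma_s\preceq H_s^{-1},\qquad\Gamma_s\preceq D_s\preceq D_1\preceq H_0^{-1},\qquad D_1\preceq2\sum_{s\in\mathcal S}\Gamma_s.$$

*Proof.* Put $V=sH_s^{-1/2}BB^\dagger H_s^{-1/2}$, so that $0\preceq V\prec I$ and $\operatorname{rank}V\le m$. Multiplying on both sides by $H_s^{1/2}$ turns $\Gamma_s$, $D_s$ and $D_s-D_{s/2}$ into
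$$V,\qquad V(I-V)^{-1},\qquad V(2I-V)^{-1},$$
respectively. Together with monotonicity of $H_s$, this proves all but the last assertion. It also gives $D_s-D_{s/2}\preceq\Gamma_s$.

For the smallest $s\in\mathcal S$ we have $sBB^\dagger\preceq\nu^2I\preceq H_0$. Hence $V\preceq I/2$ and $D_s\preceq2\Gamma_s$. Summing over $\mathcal S$ proves the last assertion. $\square$

Define
$$J_s=\begin{pmatrix}0&0&-X^\dagger\\0&0&-\sqrt sB^\dagger\\X&\sqrt sB&0\end{pmatrix},\qquad\widehat X=\begin{pmatrix}0&X^\dagger\\X&0\end{pmatrix}.$$
Let $E_1,E_2,E_3$ embed the three summands of $\mathbb C^n\oplus\mathbb C^m\oplus\mathbb C^n$. Since $J_s$ is skew-Hermitian, $R_s=(\nu I+J_s)^{-1}$ exists and $\|R_s\|\le1/\nu$.

Fix $k\ge1$ and $u\in\mathbb C^m$. Consider the following equations in the unknowns $Y,w_1,\dots,w_k$:
$$(\nu I+J_s)Y=\nu E_2u,\qquad\widehat Xw_i-\theta\nu w_{i-1}=0\quad(1\le i\le k),\tag4$$
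where $w_0$ stands for $(0,E_3^\dagger Y)$. Write $M_s(z)$ for their coefficient matrix.

The first equation is always solvable. Its solutions for $u=e_1,\dots,e_m$ are the columns of
$$Y_s=\nu R_sE_2=\begin{pmatrix}x_s\\v_s\\\xi_s\end{pmatrix}=\begin{pmatrix}-\sqrt s\,X^\dagger H_s^{-1}B\\I-sB^\dagger H_s^{-1}B\\-\nu\sqrt s\,H_s^{-1}B\end{pmatrix},\tag5$$
as direct substitution shows. In particular,
$$\|Y_s\|\le1,\qquad x_sx_s^\dagger=X^\dagger\Gamma_sX,\qquad\xi_s\xi_s^\dagger=\nu^2\Gamma_s.\tag6$$

Let $M(z)$ be the direct sum of the systems (4) over $s\in\mathcal S$ and $u\in\{e_1,\dots,e_m\}$. Let $b$ be the combined right-hand side. Its nonzero entries all equal $\nu$, and $\|b\|^2=\nu^2m|\mathcal S|$.

The matrix $M(z)$ is affine in $z$ and $\bar z$. Each coefficient is a sum of boundedly many terms. Each term combines a partial permutation of blocks, a known diagonal contraction, and one of $I,A,A^\dagger,B,B^\dagger$. The encodings needed in Proposition 2 therefore use $O(1)$ queries, independently of $k$.

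Finally, let $N$ be the least power of two with $h=8/N\le\delta^3/10$. Then $\kappa_N=O(\sqrt\Lambda)$.

### 5.2 Stable inputs

If $r(A)\ge\nu$, then (4) has a unique solution at every $z\in\mathcal Q$. Let $W_s(z)$ be the matrix whose columns are the solutions for $u=e_1,\dots,e_m$.

**Lemma 3 (Energy estimate; proved in Appendix A).** If $r(A)\ge\nu$ and $\tau(A,B)\ge\mu$, then, uniformly in $s$ and $k$,
$$\|\iota W_s\|_F^2=O(m\Lambda/\rho).$$

### 5.3 Unstable inputs

**Lemma 4.** Suppose that $r(A)\le\delta/2$ and $\tau(A,B)\ge\mu$. Then there are a grid point $z_j$ and a vector $\ell$ with
$$\|\ell\|\le1,\qquad|\ell^\dagger b|\ge\delta/12,\qquad\|M(z_j)^\dagger\ell\|\le\nu(4/5)^k.$$

*Proof.* The minimum defining $r(A)$ is attained at a point of modulus at most $1+\delta/2$, which lies in $\mathcal Q$. At a nearest grid point, $\sigma:=\sigma_{\min}(X)\le0.6\delta$.

Choose unit vectors $x,y$ with $Xx=\sigma y$ and $X^\dagger y=\sigma x$. Put $\eta=(x,y)$ and $q=\sigma/(\theta\nu)$. Then $\widehat X\eta=\sigma\eta$ and $q\le4/5$. Define
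$$\ell_s^\dagger=\big(\theta\nu\,y^\dagger E_3^\dagger R_s,\ \eta^\dagger,\ q\eta^\dagger,\ \dots,\ q^{k-1}\eta^\dagger\big).$$
Its squared norm is at most $\theta^2+2/(1-q^2)<9$. For arbitrary $(Y,w_1,\dots,w_k)$, we have $y^\dagger E_3^\dagger Y=\eta^\dagger w_0$, and hence
$$\ell_s^\dagger M_s(Y,w_1,\dots,w_k)=\theta\nu\,\eta^\dagger w_0+\theta\nu\sum_{i=1}^k\big(q^i\eta^\dagger w_i-q^{i-1}\eta^\dagger w_{i-1}\big)=\theta\nu q^k\eta^\dagger w_k.$$
Thus $\|M_s^\dagger\ell_s\|\le3\nu q^k$.

Applied to the right-hand side of (4) with $u=e_i$, the row $\ell_s^\dagger$ gives $\theta\nu c_{s,i}$, where $c_{s,i}=y^\dagger\xi_se_i$. We have $H_0y=(\sigma^2+\nu^2)y$, and the promise gives $H_1\succeq(\mu^2+\nu^2)I$. By (6) and Lemma 2,
$$\|c\|^2=\nu^2\sum_{s\in\mathcal S}y^\dagger\Gamma_sy\ge\frac{\nu^2}2\,y^\dagger D_1y\ge\frac{\nu^2(\mu^2-\sigma^2)}{2(\sigma^2+\nu^2)(\mu^2+\nu^2)}\ge\frac{\mu^2}{9\rho^2}.$$

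Take $\ell^\dagger=(3\|c\|)^{-1}\bigoplus_{s,i}\overline{c_{s,i}}\,\ell_s^\dagger$. The two norm bounds follow from those for $\ell_s$. Moreover,
$$\ell^\dagger b=\frac{\nu\|c\|}4\ge\frac{\mu\nu}{12\rho}=\frac\delta{12}.\qquad\square$$

### 5.4 Proof of Theorem 2

Apply Proposition 2 with $\gamma=\delta/12$ and $S=C_0\Lambda\sqrt{m/\rho}$, where $C_0$ is a sufficiently large absolute constant. Choose $k=O(\log(m/\delta))$ so that $\nu(4/5)^k\le\gamma/(40S\kappa_N)$.

Since $|\mathcal S|=O(\Lambda)$, Lemma 3 puts every input that must be accepted in case (a). Lemma 4 puts every input that must be rejected in case (b). The number of queries is
$$O\Big(\frac{S\kappa_N}\gamma\Big)=O\Big(\frac{\sqrt{m(\mu+\nu)}}{\mu\nu}\,\Lambda^{3/2}\Big).$$

If $m(\mu+\nu)/\mu^2\le n$, then $\Lambda=O(\log T)$, and this is the claimed bound. Otherwise, run the same algorithm with $(B,m,\mu)$ replaced by $(I,n,1/2)$, which is allowed by Proposition 1. It accepts when $r(A)\ge\nu$, rejects when $r(A)\le\nu/2$, and uses $O(\sqrt n\,\nu^{-1}\log^{3/2}(1/\nu))$ queries. The gate count follows from Proposition 2. $\square$

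## 6 Designing a stabilizing controller

A stabilizing state-feedback gain has $mn$ entries and cannot be written down in time polylogarithmic in $n$. A dynamic output-feedback controller can be much smaller, and one can be found without constructing either gain in the promise.

**Theorem 3 (Proved in Appendix B).** Problem 2 can be solved with $\operatorname{poly}(m,p,1/\mu)$ queries and $\operatorname{poly}(m,p,1/\mu,a,\log n)$ gates and classical operations. The order of the controller and the bit length of its entries are $\operatorname{poly}(m,p,1/\mu)$.

The returned controller stabilizes the full $n$-dimensional plant, including its internal states.

## 7 Parameter dependence and extensions

### 7.1 Unknown stability margin

Theorem 2 rejects matrices of small positive radius as well as unstable ones. It can therefore be used to estimate the radius.

**Corollary 2.1.** Suppose that $\tau(A,B)\ge\mu$ and $0<\nu_0\le\mu$. Put $r_*=\min\{r(A),\mu\}$. With probability at least $2/3$, one can either estimate $r_*$ within a factor of two or correctly report that $r(A)<\nu_0$, using
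$$\frac{\sqrt{m/\mu}}{\max\{r_*,\nu_0\}}\operatorname{polylog}\frac m{\mu\nu_0}$$
queries.

*Proof.* Run Theorem 2 at $\nu=\mu,\mu/2,\dots$, ending with the first value at most $\nu_0$. Use majority votes to make the total error at most $1/3$, and return the first accepted value. Acceptance at $\nu$ implies $r(A)>\nu/2$, and rejection at $2\nu$ implies $r(A)<2\nu$. If all values are rejected, then $r(A)<\nu_0$. Up to logarithmic factors, the costs form a geometric series. $\square$

### 7.2 Comparison with classical algorithms

As observed in [1], a block-encoding is not directly comparable with classical access to matrix entries. We therefore compare the two kinds of algorithm on a common oracle. A *sparse query* returns the positions and values of the nonzero entries in one row or column.

**Theorem 4 (Proved in Appendix C).** Consider real systems with $m=p=1$. Suppose that every row and column of $A,B,C$ has at most four nonzero entries, each in $\mathbb Q(\sqrt2)$ and of modulus at most $1/4$.

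1. Let the sparse queries be answered by given Boolean circuits, and let $1/\mu,1/\nu$ be given in unary. Then Problem 1 is complete for promise-BQP. Problem 2 is solvable in quantum polynomial time and is hard for promise-BQP.
2. For each fixed $\eta>0$, each problem has a family of instances with $n\to\infty$ and $\mu=\nu=\Theta(1/\log n)$ on which randomized classical algorithms need $\Omega(n^{1-\eta})$ sparse queries. Quantum algorithms need only $\operatorname{polylog}n$. The constants may depend on $\eta$.

## 8 Conclusions and future work

Under a quantitative stabilizability promise, the query complexity of stability verification is given by (1), up to a factor $O(\log^{3/2}T)$. For few inputs and moderate margins it is independent of the state dimension. Under the stronger promise of Problem 2, the same independence holds for computing a classical stabilizing controller.

We have not determined whether any logarithmic factor is necessary in Theorem 2. The optimal exponents for controller design are also open. So is the question of how far the promise of Problem 2 can be weakened.

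## Appendix A. Proof of Lemma 3

Write $\partial=\partial_z$, $\bar\partial=\partial_{\bar z}$ and $\Delta=4\partial\bar\partial$. Integrals are taken with respect to area.

On $\operatorname{Re}z\ge0$, the resolvent $G=X^{-1}$ satisfies $\|G\|\le1/\nu$. Since $G'=-G^2$, Cauchy's estimate gives
$$\|G^2\|\le\frac1{\nu\operatorname{Re}z}\qquad(\operatorname{Re}z>0).\tag7$$
By Proposition 1, $\tau(A,B)\ge\rho$. Hence $H_1\succeq\rho^2I$ for $\operatorname{Re}z\ge0$. Singular values are $1$-Lipschitz in $z$, so $H_1\succeq\rho^2I/4$ for $\operatorname{Re}z\ge-\rho/2$.

**Step 1: a Laplacian identity.** On all of $\mathbb C$, define
$$P_s=I-X^\dagger H_s^{-1}X,\qquad\alpha_s=\operatorname{tr}\big[H_s^{-1}(P_s-P_0)\big],\qquad\beta_s=\operatorname{tr}[D_sP_0].$$
We have $P_0=\nu^2(X^\dagger X+\nu^2I)^{-1}$. The matrix $P_s-P_0=X^\dagger D_sX$ lies between $0$ and $I$ and has rank at most $m$. In particular, $\alpha_s\ge0$ and $0\le\beta_s\le\beta_1$.

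Since $\partial H_s=X^\dagger$ and $\bar\partial H_s=X$,
$$\partial\bar\partial\log\det H_s=\operatorname{tr}H_s^{-1}-\operatorname{tr}[H_s^{-1}XH_s^{-1}X^\dagger]=\operatorname{tr}[H_s^{-1}P_s].$$
Subtracting the case $s=0$ gives
$$\alpha_s-\beta_s=\tfrac14\Delta\psi_s,\qquad\psi_s:=\log\det\big(I_m+sB^\dagger H_0^{-1}B\big).\tag8$$
The function $\psi_s$ is smooth, and $0\le\psi_s\le m\log(1+\nu^{-2})=O(m\Lambda)$.

**Step 2: integrating $\alpha_s$ and $\beta_1$.** The lower bound on $H_1$ gives
$$\alpha_1\le4m/\rho^2\qquad(\operatorname{Re}z\ge-\rho/2).$$
For $\operatorname{Re}z>0$, we have $D_1\preceq H_0^{-1}\preceq G^\dagger G$ and $P_0\preceq\nu^2GG^\dagger$. Since $D_1$ has rank at most $m$, (7) gives
$$\beta_1\le m\|GP_0G^\dagger\|\le m\nu^2\|G^2\|^2\le m/(\operatorname{Re}z)^2.$$

Identify $\mathbb C$ with $\mathbb R^2$, and choose smooth cutoffs with values in $[0,1]$ as follows.

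- $\chi_1$ equals one on $[-\rho/4,\rho]\times[-3,3]$ and is supported in $[-\rho/2,2\rho]\times[-4,4]$.
- $\chi_2$ equals one on $\mathcal Q$ and is supported in $[-\rho/4,5]\times[-3,3]$.

Products of rescaled one-variable cutoffs achieve $\int|\Delta\chi_i|=O(1/\rho)$. By (8) and integration by parts,
$$\int\chi_1\beta_1=\int\chi_1\alpha_1-\tfrac14\int\psi_1\Delta\chi_1=O(m\Lambda/\rho).$$
On the part of the support of $\chi_2$ with $\operatorname{Re}z\le\rho$, we have $\chi_1=1$. The remaining part contributes at most $6m\int_\rho^\infty t^{-2}\,dt=6m/\rho$ to $\int\chi_2\beta_1$. Hence $\int\chi_2\beta_1=O(m\Lambda/\rho)$.

A second use of (8) gives $\int\chi_2\alpha_s\le\int\chi_2\beta_1+\frac14\int\psi_s|\Delta\chi_2|$. Therefore
$$\int_{\mathcal Q}(\alpha_s+\beta_1)=O(m\Lambda/\rho).\tag9$$

**Step 3: the energy of $Y_s$.** We have $\partial J_s=E_3E_1^\dagger$ and $\bar\partial J_s=-E_1E_3^\dagger$. Differentiating $Y_s=\nu R_sE_2$ yields
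$$\partial Y_s=-R_sE_3x_s,\qquad\bar\partial Y_s=R_sE_1\xi_s.$$
With $\mathcal X=[X,\sqrt sB]$,
$$R_s^\dagger R_s=(\nu^2I+\mathcal X^\dagger\mathcal X)^{-1}\oplus H_s^{-1}.$$
Its $(1,1)$ block is $\nu^{-2}P_s$, and its $(3,3)$ block is $H_s^{-1}$. By (6) and Lemma 2,
$$\begin{aligned}\|\partial Y_s\|_F^2&=\operatorname{tr}[H_s^{-1}X^\dagger\Gamma_sX]\le\alpha_s,\\\|\bar\partial Y_s\|_F^2&=\operatorname{tr}[P_0\Gamma_s]+\operatorname{tr}[(P_s-P_0)\Gamma_s]\le\beta_1+\alpha_s.\end{aligned}\tag{10}$$

**Step 4: the energy of the remaining unknowns.** For $z\in\mathcal Q$, put
$$\varepsilon(z)=\max\big\{\|\nu G^2u\|_F:u\in\mathbb C^{n\times m},\ \|u\|\le1\big\}.$$
This is the Euclidean norm of the $m$ largest singular values of $\nu G^2$. It is therefore unchanged if $G$ is replaced by $G^\dagger$.

Let $w=\nu Gu$ for such a $u$. Then $\|w\|\le1$. Because $\sigma_{\min}(X)\ge\nu$,
$$ww^\dagger\preceq\nu^2GG^\dagger\preceq2P_0,\qquad G^\dagger G\preceq2H_0^{-1}=2H_1^{-1}+2D_1.$$
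Consequently, $\|Gw\|_F^2\le2m/\rho^2+4\beta_1$. Also, $\varepsilon^2\le m/(\operatorname{Re}z)^2$ by (7). Use the first bound where $\operatorname{Re}z\le\rho$ and the second elsewhere. With (9), this gives
$$\int_{\mathcal Q}\varepsilon^2=O(m\Lambda/\rho).\tag{11}$$

The remaining blocks of $W_s$ satisfy
$$w_i=\theta\nu\begin{pmatrix}0&G\\G^\dagger&0\end{pmatrix}w_{i-1},$$
so $\|w_i\|\le\theta^i$. Applying $\partial$ or $\bar\partial$ to the displayed matrix leaves a single nonzero block, $-G^2$ or its adjoint. Thus $\|\partial w_i\|_F\le\theta\|\partial w_{i-1}\|_F+\theta^i\varepsilon$, and by induction
$$\|\partial w_i\|_F\le\theta^i\big(\|\partial Y_s\|_F+i\varepsilon\big).$$
The same bound holds with $\bar\partial$ in place of $\partial$. Put $\mathcal E=\|\partial W_s\|_F^2+\|\bar\partial W_s\|_F^2$. Summing over $i$ and using (9)–(11), we obtain
$$\int_{\mathcal Q}\mathcal E=O(m\Lambda/\rho),$$
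uniformly in $k$.

**Step 5: passing to the grid.** On $\mathcal Q$, both $R_s$ and $\widehat X^{-1}$ have norm at most $1/\nu$. A derivative of order $j\le2$ therefore has operator norm $O(\nu^{-j})$ for $Y_s$ and $O(\theta^i(i+1)^j\nu^{-j})$ for $w_i$. It follows that $\|W_s\|_F^2=O(m)$ and that $\mathcal E$ is $O(m\nu^{-3})$-Lipschitz.

If $z,z'$ are adjacent corners of a grid cell, then
$$\|W_s(z)-W_s(z')\|_F^2\le2h^2\max_{\rm cell}\mathcal E\le2\int_{\rm cell}\mathcal E+O(mh^3\nu^{-3}).$$
The torus has $O(h^{-2})$ edges, and each cell is used a bounded number of times. Since $h\le\nu^3$,
$$\|\iota W_s\|_F^2=O\Big(m+\int_{\mathcal Q}\mathcal E+mh\nu^{-3}\Big)=O(m\Lambda/\rho).\qquad\square$$

## Appendix B. Proof of Theorem 3

The substitution $z=2(1+w)/(1-w)$ maps the closed unit disc, with $w=1$ removed, onto the closed right half-plane. Define
$$\mathcal A=2(1+w)I-(1-w)A,\qquad\mathcal B=(1-w)B,$$
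$$\mathcal A_K=\mathcal A-\mathcal BK,\qquad\mathcal A_L=\mathcal A-(1-w)LC.$$
For $|w|\le1$ with $w\ne1$,
$$\sigma_{\min}(\mathcal A_K)\ge\frac{4\max\{\mu,|z|-2\}}{|z|+2}\ge\frac\mu2.$$
At $w=1$ we have $\mathcal A_K=4I$. Since $\|\mathcal A_K'\|\le4$, it follows that $\|\mathcal A_K^{-1}\|\le4/\mu$ for $|w|\le1+\mu/16$. The same bounds hold for $\mathcal A_L$.

Call a matrix function *tame* if it is analytic and bounded by $\mu^{-c}$ on $|w|\le1+\mu^c$, for an absolute constant $c$. Sums and products of tame functions are tame. If a square tame function has an inverse bounded by $\mu^{-O(1)}$ on the unit disc, then that inverse is tame. This follows from Cauchy's estimate and a Neumann series.

**Step 1: a factorization that does not involve $K$.** Let $\mathcal T$ be multiplication by $[\mathcal A,-\mathcal B]$ on the vector-valued Hardy space $H^2$ of the disc. Let $\Pi$ be the orthogonal projector onto $\ker\mathcal T$. Applying $\Pi$ to constant functions, column by column, define
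$$\Xi=\begin{pmatrix}\Xi_x\\\Xi_u\end{pmatrix}=\Pi\begin{pmatrix}0\\I_m\end{pmatrix},\qquad Z=\begin{pmatrix}C\Xi_x\\\Xi_u\end{pmatrix}.$$
Both have real Taylor coefficients. We claim that:

- **(i)** for $|w|\le1$, the columns of $\Xi(w)$ span $\ker[\mathcal A(w),-\mathcal B(w)]$;
- **(ii)** $Z$ is tame and has a tame left inverse.

The tame function
$$\Theta_K=\begin{pmatrix}\mathcal A_K^{-1}\mathcal B\\I+K\mathcal A_K^{-1}\mathcal B\end{pmatrix}$$
satisfies $[\mathcal A,-\mathcal B]\Theta_K=0$ and $[-K,I]\Theta_K=I$. Conversely, $\mathcal Ax=\mathcal Bu$ implies $(x,u)=\Theta_K(u-Kx)$. So $\Theta_K$ parametrizes the kernel, both pointwise and in $H^2$.

On the unit circle, $\Theta_K^\dagger\Theta_K\succeq I/2$. The spectral factorization theorem [22], transferred to the disc, states that a rational matrix function that is bounded and positive definite on the circle equals $\Psi^\dagger\Psi$ there. The factor $\Psi$ is rational, and neither $\Psi$ nor $\Psi^{-1}$ has a pole in the closed disc. Apply this to $\Theta_K^\dagger\Theta_K$.

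By the maximum principle, $\|\Psi^{-1}\|\le\sqrt2$ and $\|\Psi\|\le\mu^{-O(1)}$ on the disc. The identity
$$\Psi(w)=\big(\Psi(1/\bar w)^\dagger\big)^{-1}\,\Theta_K(1/\bar w)^\dagger\,\Theta_K(w)$$
holds on the circle, and hence as an identity of rational functions. It bounds $\Psi$ for $1\le|w|\le1+\mu/16$. Thus $\Psi$ and $\Psi^{-1}$ are tame.

The function $\Theta=\Theta_K\Psi^{-1}$ is isometric on the circle, and $\ker\mathcal T=\Theta H^2$. Therefore $\Pi$ maps a constant $v$ to $\Theta(w)\Theta(0)^\dagger v$. This gives
$$\Xi=\Theta_K\Psi^{-1}Q,\qquad Q=\Theta(0)^\dagger\begin{pmatrix}0\\I_m\end{pmatrix}.$$

To bound $Q^{-1}$, write $\Theta(0)v=(x,u)$, so that $u=Q^\dagger v$. The equation $(2I-A)x=Bu$ gives $\|x\|\le\|u\|$. Hence $\|\Psi(0)^{-1}v\|=\|u-Kx\|\le2\|Q^\dagger v\|$. It follows that $Q$ is invertible with $\|Q^{-1}\|\le2\|\Psi(0)\|$. This proves (i), and it shows that $Z$ is tame.

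Finally, we have
$$\mathcal A_L\Xi_x=\mathcal B\Xi_u-(1-w)LC\Xi_x,\qquad\Xi_u-K\Xi_x=\Psi^{-1}Q.$$
Consequently, the tame function
$$\Upsilon_*=Q^{-1}\Psi\,\big[\,(1-w)K\mathcal A_L^{-1}L,\ \ I-K\mathcal A_L^{-1}\mathcal B\,\big]$$
satisfies $\Upsilon_*Z=I$. This proves (ii). Since $Z$ has real coefficients, we may replace the coefficients of $\Upsilon_*$ by their real parts.

**Step 2: estimating $Z$.** For a matrix power series $f$, let $\|f\|_1$ be the sum of the absolute values of all entries of all coefficients. This norm is submultiplicative and bounds $\|f(w)\|$ on the disc.

By tameness and Cauchy's estimate, there are $\beta,d=\operatorname{poly}(m,p,1/\mu)$, depending only on these parameters, with two properties. First, $\|Z\|_1,\|\Upsilon_*\|_1\le\beta$. Second, the tails of both series beyond degree $d$ have norm at most $1/(16\beta)$.

The operator $\mathcal T$ has norm $O(1)$ and has the right inverse $\binom IK\mathcal A_K^{-1}$, of norm at most $3/\mu$. Its nonzero singular values are therefore at least $\mu/3$. Take a polynomial (3) of degree $O(1/\mu)$ whose modulus is at most $1/2$ on these singular values, after normalization. A power of it approximates $\Pi$ within $\epsilon$ and has degree $q=O(\mu^{-1}\log(1/\epsilon))$.

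In the Taylor basis, $\mathcal T^\dagger\mathcal T$ is block tridiagonal. The action of this polynomial on constants is therefore unchanged if we keep only the first $q+d+2$ coefficients. The truncated $\mathcal T$ has an efficient encoding using $O(1)$ queries, so singular value transformation applies.

Every coefficient entry of $Z$ is a matrix element of $\operatorname{diag}(C,I)\Pi$ between basis states. Hadamard tests estimate these elements to inverse-polynomial accuracy. With probability at least $2/3$, and within the stated resources, we obtain a polynomial $\widehat Z$ of degree at most $d$ with rational coefficients and
$$\|\widehat Z-Z\|_1\le1/(8\beta).$$

**Step 3: computing the controller.** Solve the linear program for a real matrix polynomial $\Upsilon$ of degree at most $d$ satisfying
$$\|\Upsilon\|_1\le\beta,\qquad\|\Upsilon\widehat Z-I\|_1\le1/2.$$
The truncation of $\Upsilon_*$ is feasible, with residual at most $1/8+1/16$. A rational solution can thus be found in polynomial time. Every solution satisfies $\|\Upsilon Z-I\|_1\le5/8$, so
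$$\Upsilon(w)Z(w)\text{ is invertible for all }|w|\le1.\tag{12}$$

Write $\Upsilon=[U,V]$, with $p$ and $m$ columns. At $w=1$ we have $\mathcal A=4I$ and $\mathcal B=0$, so $\Xi_x(1)=0$. By (12), $V(1)$ is invertible.

Since $w=1-4/(z+2)$, a cascade of $d$ first-order filters realizes $\Upsilon$ as a transfer function in $z$. This realization has the form
$$\dot\zeta=A_0\zeta+B_0\binom yu,\qquad\text{output}=C_0\zeta+U(1)y+V(1)u,$$
where $A_0$ has order $d(m+p)$ and its only eigenvalue is $-2$. Set the output to zero and solve for $u$. This defines $A_c,B_c,C_c,D_c$, with rational entries of polynomial bit length.

Suppose that $(x,\zeta)$ is a closed-loop eigenvector whose eigenvalue $z$ has $\operatorname{Re}z\ge0$. Let $u$ be the corresponding control. Then
$$(zI-A)x=Bu,\qquad\zeta=(zI-A_0)^{-1}B_0\binom{Cx}u,\qquad\Upsilon(w)\binom{Cx}u=0.$$
By (i), $(x,u)=\Xi(w)v$ for some $v$. The last equation reads $\Upsilon(w)Z(w)v=0$, so $v=0$ by (12). Then $x$, $u$ and $\zeta$ all vanish, a contradiction. The closed loop is therefore Hurwitz. $\square$

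## Appendix C. Proof of Theorem 4

The standard encoding of sparse matrices [21, Lemma 48] gives normalized encodings of $A,B,C$, to any inverse-polynomial accuracy, with $O(1)$ sparse queries. The quantum upper bounds follow from Theorems 2 and 3.

**A plant that encodes a circuit.** Let $U_1,\dots,U_{t-1}$ be real orthogonal gates with at most two nonzero entries in each row and column. Put $\varphi=\langle0|U_{t-1}\cdots U_1|0\rangle$. Suppose that, for a known rational $g\ge1$, either $g\varphi\le2/3$ or $g\varphi\ge4/3$. Define
$$\mathcal U=\sum_{j=1}^{t-1}|j\rangle\langle j-1|\otimes U_j,\qquad v_0=|0\rangle|0\rangle,\qquad v_1=|t-1\rangle|0\rangle.$$
For $\operatorname{Re}z\ge0$, the resolvent $G_0=((z+1)I-\mathcal U)^{-1}=\sum_{j<t}\mathcal U^j(z+1)^{-j-1}$ satisfies
$$\|G_0\|\le t,\qquad\|G_0v_0\|,\ \|v_1^\top G_0\|\le\sqrt t,\qquad v_1^\top G_0v_0=\varphi(z+1)^{-t}.$$

Let $\sqrt\epsilon$ be the largest power of two not exceeding $1/(12g\sqrt t)$, and set
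$$\bar A=\begin{pmatrix}\epsilon&g\sqrt\epsilon\,v_1^\top\\0&\mathcal U-I\end{pmatrix},\qquad B=\begin{pmatrix}-\sqrt\epsilon\\v_0\end{pmatrix},\qquad C=(1,\ 0).$$
The transfer function of this plant is $\sqrt\epsilon\,\pi(z)/(z-\epsilon)$, where $\pi(z)=g\varphi(z+1)^{-t}-1$. We have $|\pi(0)|\ge1/3$, and $|\pi(z)-\pi(0)|\le gt|z|$ for $\operatorname{Re}z\ge0$. The circuit problem is to find the sign of $\pi(0)$.

For $\kappa=\pm6$, put $A_\kappa=\bar A+\kappa\sqrt\epsilon\,BC$. The scalar Schur complement of $zI-A_\kappa$ is $f_\kappa(z)=z-\epsilon-\kappa\epsilon\pi(z)$, and
$$(zI-A_\kappa)^{-1}=\begin{pmatrix}0&0\\0&G_0\end{pmatrix}+\frac1{f_\kappa(z)}\begin{pmatrix}1\\\kappa\sqrt\epsilon\,G_0v_0\end{pmatrix}\big(1,\ g\sqrt\epsilon\,v_1^\top G_0\big).$$
The norms of the last two vectors have product at most $1.2$. With $z_0=\epsilon(1+\kappa\pi(0))$, we have $|f_\kappa(z)-(z-z_0)|\le|z|/4$ on the closed right half-plane. There are two cases.

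- If $\kappa\pi(0)<0$, then $z_0\le-\epsilon$ and $|f_\kappa|\ge3\epsilon/4$ on that half-plane. The resolvent has norm at most $t+1.6/\epsilon\le2/\epsilon$, so $r(A_\kappa)\ge\epsilon/2$.
- If $\kappa\pi(0)>0$, then $f_\kappa(0)<0$, while $f_\kappa(z)\to+\infty$ along the positive real axis. So $A_\kappa$ has a positive eigenvalue.

Dividing the matrices by four meets the sparsity and entry bounds. Take $\mu=\nu=\epsilon/16$.

**Verification.** One of $A_{\pm6}$ has radius at least $\epsilon/2$, and the two gains differ in norm by $12\sqrt\epsilon\le1$. Proposition 1 gives $\tau(A_6/4,B/4)\ge\mu$. Thus $(A_6/4,B/4)$ is an instance of Problem 1. It must be accepted if $\pi(0)<0$ and rejected otherwise.

**Design.** The plant $(\bar A/4,B/4,C/4)$ meets the promise of Problem 2, with $K=\kappa\sqrt\epsilon\,C$ and $L=\kappa\sqrt\epsilon\,B$ for the stabilizing sign of $\kappa$. Any solution rescales to a stabilizing controller for $(\bar A,B,C)$. For that controller, consider the polynomial
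$$q(z)=\det(zI-A_c)\big(D_c+C_c(zI-A_c)^{-1}B_c\big).$$
The closed-loop characteristic polynomial is real, monic and Hurwitz, so it is positive at $z=\epsilon$. Its value there is
$$-(1+\epsilon)^{n-1}\sqrt\epsilon\,\pi(\epsilon)\,q(\epsilon).$$
Since $|\pi(\epsilon)-\pi(0)|\le gt\epsilon<1/3$, the sign of $\pi(0)$ is opposite to that of $q(\epsilon)$. The latter is computable from the controller in polynomial time, without queries.

**Item 1.** Hadamard and Toffoli gates, with NOT gates to set the input, are universal [23]. Run a bounded-error circuit, copy its output bit to a fresh qubit, and run the circuit backwards. For the resulting circuit, $\varphi$ is the rejection probability. Taking $g=2$ gives a polynomial-time reduction to each problem.

**Item 2.** Fix $k\ge2$ with $k>1/\eta$. Let $H$ be the Hadamard transform on $j$ qubits, and let $Z_1,\dots,Z_k$ be diagonal sign matrices. Put
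$$\varphi=\langle0|HZ_1HZ_2\cdots HZ_kH|0\rangle.$$
Bansal and Sinha [24, Corollary 1.4] prove that distinguishing $|\varphi|\le2^{-5k}/2$ from $\varphi\ge2^{-5k}$ requires $\Omega_k\big((2^j/j)^{1-1/k}\big)$ randomized queries to the signs.

Decompose each $H$ into one-qubit gates and take $g=\frac43\,2^{5k}$. Then $t=\Theta_k(j)$, $n=1+t2^j$ and $\mu=\nu=\Theta_k(1/\log n)$. Each sparse query can be answered with at most one query to the signs. The lower bound $\Omega(n^{1-\eta})$ follows for both problems. $\square$
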